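# Learning Unknown Service Rates at Critical Load: Queue-Regret and the Half-Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a queue can use one of several servers in each time slot, and that the scheduler must learn which is fastest. Its *queue-regret* is the expected excess backlog over a scheduler that already knows. When the fastest server outpaces the arrivals, queue-regret is known to decay roughly like $1/t$. We ask what happens when the two rates are equal.

The answer involves a functional square root of the logarithm. Restrict attention to policies whose queue-regret decays polynomially on stable systems, and let $h$ grow slowly and regularly. Then queue-regret $O(h(\sqrt t)/\sqrt t)$ is attainable at critical load if and only if $h(h(x))=\Omega(\log x)$. Observing the arrivals is essential: without them, the regret of a consistent policy fails to vanish on almost every critical system. In a switch with at least two critical queues, the optimal rate is $\exp(-(2+o(1))\sqrt{\log t})$.

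## 1 Introduction

In a stochastic multi-armed bandit, a poor arm costs the same whenever it is pulled. Krishnasamy, Sen, Johari and Shakkottai (2021), henceforth KSJS, introduced a variant in which timing matters. Jobs arrive at a queue with probability $\lambda$ per slot. The arms are servers with unknown success probabilities, the largest being $\mu^*$. Performance is measured by the queue-regret
$$\Psi(t)=\mathbb E[Q(t)-Q^*(t)],$$
where $Q^*$ is the queue of a genie that always uses the best server.

A lost service leaves an extra job behind, and the loss is erased once the queue empties. If $\epsilon:=\mu^*-\lambda>0$, this happens quickly, and KSJS obtain $\Psi(t)=O(\log^3t/t)$. If $\epsilon<0$, the queue eventually stops emptying, and losses accumulate as in a classical bandit.

We study the *critical* case $\epsilon=0$. The genie's queue then empties infinitely often, but its busy periods have infinite mean. Can the queue-regret still vanish, and how fast? The best earlier bound we know in this case is the classical $O(\log t)$.

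To develop some intuition, note that exploring at backlog $q$ adds about $(q+1)/\sqrt t$ to the regret at a much later time $t$. A learner needs about $\log t$ samples, so one might expect regret $\mathrm{polylog}(t)/\sqrt t$ from exploring on an empty queue. Long busy periods make this impossible. The busy period in progress at time $g$ lasts until $t$ with probability about $\sqrt{g/t}$, and any missing samples must then be collected while the queue is long. So the learner either holds $\log t$ samples already at time $g$, or pays $\sqrt{g/t}$ for each of them at time $t$. Writing $\Psi(t)=h(\sqrt t)/\sqrt t$ and taking $\sqrt g=h(\sqrt t)$ gives $h(h(\sqrt t))\gtrsim\log t$.

### 1.1 Contributions

**A single critical queue:** We show that this condition on $h$ is necessary and sufficient (Corollary 3). For example, $t^{-1/2}\exp((\log\log t)^a)$ is unattainable for every $a$, while $t^{-1/2}\exp((\log t)^a)$ is attainable for every $a>0$. Our policy does not know the load and has regret $O(\log^2t/t)$ on stable systems. We also show that vanishing regret requires observing arrivals.

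**Several critical queues:** In the switch of KSJS, some experiments displace two queues at once. They are cheap only when both queues are short, that is, when a planar random walk is near the origin. With two or more critical queues, the optimal rate is $\exp(-(2+o(1))\sqrt{\log t})$. The constant 2 depends neither on the rates nor on the size of the switch.

## 2 Related Work

**Bandits for queues:** We take from KSJS the model, the coupling of servers, the use of forced exploration, and the comparison instance in which two queues swap their best servers. Exploring on an empty queue is due to Stahlbuhk et al. (2021). In their timing convention it is free, and they obtain bounded cumulative queue-regret when $\epsilon>0$. They also show that this cannot be guaranteed over the class of systems with no stabilizing server. Lee and Kim (2026) add an adversarial guarantee, and their stochastic results again assume $\epsilon>0$. Freund et al. (2023) determine the worst-case transient cost of learning as a function of $\epsilon>0$, up to logarithms, and also discuss $\epsilon<0$. We know of no earlier vanishing regret bound at $\epsilon=0$.

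**Proof techniques:** Our regret decomposition is a standard telescoping argument, applied to queues by Bae et al. (2026). The change of measure goes back to Lai and Robbins (1985), and Fan and Glynn (2021) apply it to rare events, as we do. Our estimate for planar walks is in the spirit of Spitzer (1958). Harvey et al. (2020) use stopping times of random walks to quantify the cost of an unknown horizon in prediction with experts.

**Half-iterates:** Functional square roots of the exponential are classical (Kneser 1950). They and their inverses appear in circuit complexity (Miltersen et al. 1999) and distributed computing (Balliu et al. 2026). We are not aware of an earlier appearance as an optimal regret rate.

## 3 Problem Setting

### 3.1 A Single Queue

An instance consists of $\lambda,\mu_1,\dots,\mu_K\in(0,1)$, where $K\ge2$ and there is a unique best server $k^*$. Let $\Delta=\mu^*-\max_{k\ne k^*}\mu_k$. The instance is *stable*, *critical* or *overloaded* according as $\epsilon$ is positive, zero or negative.

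In slot $t$ the policy picks a server $\kappa(t)$. Then an arrival $A(t)\sim\mathrm{Bernoulli}(\lambda)$ and a service $S(t)\sim\mathrm{Bernoulli}(\mu_{\kappa(t)})$ are drawn independently and observed, and
$$Q(t)=(Q(t-1)+A(t)-S(t))^+ .$$
The policy may randomize. It knows neither the parameters nor a horizon.

Let $N(t)$ count the slots $s\le t$ with $\kappa(s)\neq k^*$. A service is *wasted* in slot $t$ if $Q(t-1)=A(t)=0$ and $S(t)=1$. Let $Y(t)$ count the wasted services up to $t$.

We depart from KSJS in two ways. We set $Q(0)=Q^*(0)=0$, since a critical queue has no stationary law. We also let policies use past arrivals, which Proposition 4 shows to be necessary.

### 3.2 The Multi-Queue Switch

There are $U\le K$ queues, with arrival probabilities $\lambda_u\in(0,1)$ and link probabilities $\mu_{uk}\in(0,1)$. In each slot the policy assigns distinct servers to all queues. As in KSJS, each queue has a unique best server $k_u^*$, and these servers are distinct. The genie always schedules this matching. Per-queue quantities carry a subscript $u$, and we assume $\epsilon_u\ge0$ for all $u$.

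Lower bounds must exclude policies that simply guess the best server.

**Definition 1.** A policy is *$\alpha$-consistent*, for $\alpha\in(0,1)$, if $\mathbb E N_u(t)=O(t^\alpha)$ for all $u$ on every instance with no overloaded queue. A single-queue policy is *polynomially convergent* if on every stable instance $\Psi(t)=O(t^{-\delta})$ for some $\delta>0$, which may depend on the instance.

**Notation:** Constants $c,C>0$ may depend on the instance and the policy, and may change between lines. A quantity is *negligible* if it is $O(t^{-a})$ for every $a$.

## 4 A Single Critical Queue

### 4.1 A Two-Scale Lower Bound

**Theorem 1.** *Let a policy be polynomially convergent, or $\alpha$-consistent with $\alpha<1/2$. On every critical instance there are $c>0$ and $g_0$ such that, for all integers $t\ge g\ge g_0$,*
$$\max\Big\{\sqrt g\,\Psi(g),\ \sqrt{t/g}\;\Psi(t)\Big\}\ \ge\ c\log t .$$

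*Proof Outline.* The policy must explore $c\log t$ times by time $t$, except with probability $t^{-1/2}$. The contribution of one exploration to $\Psi(t)$ is a submartingale in the time at which it is made. So an exploration still outstanding at time $g$ costs order $\sqrt{g/t}$ in expectation, however it is timed afterwards. See Section 8.1.

### 4.2 Achieving the Bound

**Definition 2.** A *gauge* is a nondecreasing unbounded function $h:[0,\infty)\to[1,\infty)$ with $h(x/h(x))=\Omega(h(x))$ as $x\to\infty$.

Examples, for large $x$, are $(\log x)^a$ and $\exp((\log\log x)^a)$ with $a>0$, and $\exp((\log x)^a)$ with $0<a\le1/2$.

To *explore* means to use a uniformly random server. Let $X_k(n)$ count those of the first $n$ explorations in which server $k$ was used and succeeded. The *leader* is a server maximizing $X_k(n)$, and $D(n)$ is the difference between the two largest counts. Define the confidence
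$$Z(n)=\max_{1\le m\le n}D(m)^2/m,\qquad Z(0)=0 .$$
Let $n(t)$ be the number of explorations up to slot $t$, and put $Z_t=Z(n(t))$.

**Algorithm 1 (Q-Reserve, with parameter function $H$).** Take independent coins $\mathsf F_t\sim\mathrm{Bernoulli}((\log t)/t)$ and $\mathsf R_y\sim\mathrm{Bernoulli}(\min\{1,H(y)/y\})$. In slot $t$, explore if either rule below applies, and otherwise use the leader.

- *Forced:* $Z_{t-1}<100\log t$ and $\mathsf F_t=1$.
- *Reserve:* a service was wasted in slot $t-1$, and $y=Y(t-1)$ satisfies $y\le t^{2/3}$, $Z_{t-1}<H(y)$ and $\mathsf R_y=1$.

The second rule stockpiles samples while they are cheap. The condition $y\le t^{2/3}$ switches it off on stable instances.

**Theorem 2.** *Let $h$ be a gauge with $h(h(x))=\Omega(\log x)$. There is a constant $B$, depending only on $h$, such that Q-Reserve with $H=Bh$ is $\alpha$-consistent for every $\alpha$ and satisfies*
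$$\Psi(t)=\begin{cases}O(\log^2t/t)&\text{on stable instances,}\\ O(h(\sqrt t)/\sqrt t)&\text{on critical instances,}\\ O(\log t)&\text{on overloaded instances.}\end{cases}$$

*Proof Outline.* At critical load, reserve explorations cost about $1/\sqrt t$ each, and there are about $h(\sqrt t)$ of them. Forced explorations occur only while confidence is low. Optional stopping bounds the expected backlog in that state by the number of services wasted before the reserve fills. See Section 7.2.

**Corollary 3.** *For a gauge $h$, the following are equivalent.*

1. $h(h(x))=\Omega(\log x)$.
2. *Some polynomially convergent policy has $\Psi(t)=O(h(\sqrt t)/\sqrt t)$ on every critical instance.*
3. *Some polynomially convergent policy has this bound on at least one critical instance.*

*There is a gauge with $h(h(x))=\log x$ for all large $x$. For this gauge, no polynomially convergent policy has $\Psi(t)=o(h(\sqrt t)/\sqrt t)$ on any critical instance.*

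**Remark 1.** The half-logarithm comes from not knowing the horizon. If $t$ is known, one can sample each server $\lceil\log^2t\rceil$ times and then commit. By Lemma 7 below, the critical regret at time $t$ is then $O(\log^4t/\sqrt t)$.

### 4.3 Policies That Ignore Arrivals

Classical bandit algorithms, and the algorithms of KSJS, use only service outcomes.

**Proposition 4.** *Let an $\alpha$-consistent policy ignore arrivals, and fix $\mu_2,\dots,\mu_K$. For Lebesgue-almost every $m\in(\max_{k\ge2}\mu_k,1)$, the regret on the instance $\lambda=\mu_1=m$ does not tend to zero.*

## 5 Several Critical Queues

### 5.1 An Asymptotic Lower Bound

**Theorem 5.** *Suppose that queues 1 and 2 of a switch are critical. For every $\alpha$-consistent policy there is $c>0$ such that, for infinitely many $t$,*
$$\Psi_1(t)+\Psi_2(t)\ge c\,(\log t)^{-3/2}\,e^{-2\sqrt{\log t}} .$$

*Proof Outline.* The policy must test whether the two queues should exchange servers, and every such test displaces both. The logarithm of the genie's combined backlog is within a constant of a submartingale. This limits what can be gained by waiting for a cheap moment. See Section 8.3.

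### 5.2 Achieving the Bound

Put $v_i=2^{2^i}$, $t_i=\lceil e^{v_i}\rceil$, $n_i=v_i^{20}$ and $\ell_i=UKn_i$. Phase $i$ consists of the slots in $(t_i,t_{i+1}]$ and uses the threshold
$$r(s)=\sqrt s\,e^{-b(s)\sqrt{\log s}},\qquad b(s)=4-\frac{2\log\log s}{\log v_i}.$$
Thus $b$ falls slowly from about 2 to about 0 during each phase.

**Algorithm 2 (Q-Pair).** Schedule arbitrarily until $i$ is large enough that $2t_i<t_{i+1}-\ell_i$ from then on. In each later phase $i$:

1. Form the base matching by giving each queue its empirically best server in the bursts of phase $i-1$. Use any matching if this is impossible. Draw $\zeta$ uniformly from the integers in $(t_i,2t_i]$.
2. For each link $(a,k)$, let $a'$ be the queue that holds $k$ in the base matching, with $a'=a$ if there is none. *Release* the link at the first time $s\ge\zeta$ with $Q_a(s)+Q_{a'}(s)\le r(s)$, or at the deadline $t_{i+1}-\ell_i$ if that comes first.
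3. Give each released link, in order of release and without gaps, a *burst* of $n_i$ slots. In this burst $a$ uses $k$, and $a'$, if different from $a$, takes the base server of $a$. All other assignments follow the base matching.

Every burst ends within $\ell_i$ slots of its release.

**Theorem 6.** *Q-Pair is $\alpha$-consistent for every $\alpha$. On every switch instance, every queue satisfies*
$$\Psi_u(t)\le e^{-(2-o(1))\sqrt{\log t}} .$$

*Proof Outline.* A burst released near time $t$ costs about $e^{-b\sqrt{\log t}}$. The probability that its link has waited so long is at most about $e^{-\sqrt{\log t}/b}$. The result follows from $b+1/b\ge2$. See Section 7.3.

## 6 Discussion and Conclusion

For a fixed policy and time, $\Psi(t)$ is continuous in $\lambda$. Critical regret is therefore the limit of regret as $\epsilon\downarrow0$ from an empty start. KSJS show that regret must grow in this regime from a stationary start, whose backlog is of order $1/\epsilon$. Theorem 2 shows that from an empty start it can decay.

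Our results are asymptotic, and we have not tracked how the constants depend on the instance. Three questions remain open here:

- What is the exact rate in a switch with exactly one critical queue?
- What can an $\alpha$-consistent policy with $\alpha\ge1/2$ attain if it is not polynomially convergent?
- How does the critical rate cross over to the stable rate for small $\epsilon>0$?

## 7 Proofs of the Upper Bounds

### 7.1 The Price of a Suboptimal Slot

Following KSJS, take i.i.d. uniform variables $\xi(t)$, independent across queues, and set $S(t)=\mathbf 1\{\xi(t)\le\mu_{\kappa(t)}\}$ and $S^*(t)=\mathbf 1\{\xi(t)\le\mu^*\}$. This leaves the regret unchanged. Let $\mathcal F_t$ contain everything up to slot $t$, together with the choice $\kappa(t+1)$.

Put $W(t)=\sum_{s\le t}(S^*(s)-A(s))$ and $Y^*(t)=\max_{0\le s\le t}W(s)$. Likewise, $Y$ is the running maximum of the partial sums of $S-A$. Lindley's recursion gives
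$$Q(t)=\sum_{s\le t}(A(s)-S(s))+Y(t),\quad Q^*=Y^*-W,\quad Q^*\le Q\le Q^*+N,\quad Y\le Y^*\le Y+N.\tag{1}$$

We use the following standard facts freely. The law of $Q^*(n)$ is that of $\max_{s\le n}(-W(s))$, so $\mathbb P(Q^*(n)>x)\le e^{-x^2/2n}$ when $\epsilon\ge0$. When $\epsilon=0$, the variable $Y^*(n)$ has the same law as $Q^*(n)$. Finally, $Q^*(n)$ for $\epsilon>0$ and $Y^*(n)$ for $\epsilon<0$ have exponential tails, uniformly in $n$.

Define the *price* $p(q,n)=\mathbb P(Y^*(n)\le q)$. It is nondecreasing in $q$ and nonincreasing in $n$.

**Lemma 7.** *The following hold under every policy, and for each queue of a switch.*

(a) *Let $\Pi(t)=\sum_{s\le t}\mathbb E[\mathbf 1\{\kappa(s)\ne k^*\}\,p(Q(s-1),t-s)]$. Then $\lambda\Delta\,\Pi(t)\le\Psi(t)\le\Pi(t)$.*

(b) *If $\epsilon=0$, then for $q\ge0$ the price $p(q,n)$ is within constant factors of $\min\{1,(q+1)/\sqrt{n+1}\}$, and $\mathbb P(Q^*(s+n)\le q\mid\mathcal F_s)\le p(q,n)$. If $\epsilon>0$, the upper bound on $p$ still holds, and $p(q,n)\le e^{-\epsilon^2n/8}$ for $q\le\epsilon n/2$.*

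(c) *The process $p(Q(s),t-s)$, $0\le s\le t$, is a submartingale.*

*Proof.* (a) A genie queue started at $q$ has length $\max\{q,Y^*(n)\}-W(n)$ after $n$ slots. Its mean $J_n(q)$ thus satisfies $J_n(q+1)-J_n(q)=p(q,n)$. By telescoping,
$$\Psi(t)=\sum_{s\le t}\mathbb E\big[J_{t-s}(Q(s))-J_{t-s+1}(Q(s-1))\big].$$
Given $\mathcal F_{s-1}$, with $q=Q(s-1)$, the summand has mean
$$(\mu^*-\mu_{\kappa(s)})\big[\lambda p(q,t-s)+(1-\lambda)p(q-1,t-s)\big],$$
where $p(-1,\cdot)=0$. Both bounds follow.

(b) For $\epsilon=0$, the walk $W$ is lazy and symmetric. Reflection gives $p(q,n)=\mathbb P(-q-1\le W(n)\le q)$, and the local limit theorem gives the estimate. The conditional bound follows by restarting the genie queue empty at time $s$. For $\epsilon>0$, use monotonicity in $\mu^*$ for the first claim, and apply Hoeffding's inequality to $W(n)$ for the second.

(c) Let $X=S^*(s+1)-A(s+1)$. Conditioning on the first step gives $p(q,n)=\mathbb E\,p(q-X,n-1)$. Now use $Q(s+1)\ge Q(s)-X$. ∎

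### 7.2 Proof of Theorem 2

**Lemma 8.** *Every gauge satisfies $h(2x)=O(h(x))$ and $h(x)=x^{o(1)}$. If also $h(h(x))=\Omega(\log x)$, then $h$ grows faster than every power of $\log x$, and*
$$y_t:=\lfloor h(\sqrt t)/\log^4t\rfloor\quad\text{satisfies}\quad h(y_t)=\Omega(\log t).$$

*Proof.* For each fixed $M$ and large $x$ we have $h(x/M)\ge h(x/h(x))\ge ch(x)$, with $c$ independent of $M$. This gives the first two claims. The third follows from $c\log x\le h(h(x))=h(x)^{o(1)}$.

Applying the gauge inequality six times gives $h(z/h(z)^5)=\Omega(h(z))$. For $z=h(\sqrt t)$ we have $h(z)\ge c\log t$, so $z/h(z)^5\le y_t$ for large $t$. This proves the last claim. ∎

Choose $B$ so that $H(y_t)\ge100\log t$ for all large $t$.

The outcomes of successive explorations form an i.i.d. sequence, which we extend if it is finite. Define
$$\mathcal G_t=\big\{|X_k(n)-n\mu_k/K|\le\sqrt{3n\log t}\ \text{ for all }k\text{ and all }n\le t\big\}.$$
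By Hoeffding's inequality, $\mathbb P(\mathcal G_t^c)\le2Kt^{-5}$. Let $\sigma$ be the last slot that starts with a wrong leader, or $0$ if there is none. Then $N(t)\le\sigma+n(t)$.

**Lemma 9.** *On every instance, slot $t$ starts with a wrong leader with probability $O(t^{-5})$. Hence $\mathbb P(\sigma>x)=O(x^{-4})$. Moreover, on $\mathcal G_t$,*
$$n(s)\le C(Z_s+\log t)\quad(s\le t),\qquad n(t)\le C\big(\log t+h(Y(t))\big).\tag{2}$$

*Proof.* Put $d=\Delta/K$. On $\mathcal G_t$, for $n\le t$, we have $|D(n)-dn|\le\sqrt{12n\log t}$, and therefore
$$\big|\sqrt{Z(n)}-d\sqrt n\big|\le\sqrt{12\log t}.$$
This gives the first bound in (2). The second follows because the last exploration up to $t$ began with confidence below $\max\{100\log t,H(Y(t))\}$. The display also shows that $Z(n)>48\log t$ implies $d\sqrt n>\sqrt{12\log t}$, in which case the leader is correct.

Except with negligible probability, at least $\frac18\log^2t$ of the coins $\mathsf F_s$ with $\sqrt t\le s<t$ equal 1. If $Z_{s-1}<100\log s$ for all these $s$, each such coin causes an exploration. For large $t$ this contradicts the first bound in (2). So, except with probability $O(t^{-5})$, the event $\mathcal G_t$ holds and $Z_{t-1}\ge50\log t$. ∎

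By Lemmas 8 and 9, $\mathbb EN(t)=t^{o(1)}$, which proves consistency. The next lemma explains why the reserve is large enough.

**Lemma 10.** *On a critical instance, $\mathbb E[Q(t-1);\,Z_{t-1}<100\log t]=O(h(\sqrt t)/\log^3t)$.*

*Proof.* Let $\rho=\min\{s:Z_s\ge100\log t\}\wedge(t-1)$. By (1), optional stopping and $\lambda=\mu^*$, the expectation in question is at most
$$\mathbb EQ(\rho)\le\mathbb EN(\rho)+\mathbb EY(\rho).$$
On $\mathcal G_t$ we have $n(\rho)\le C\log t$, so $\mathbb EN(\rho)=O(\log t)$.

Put $y'=\lfloor y_t\log t\rfloor$. The following two events fail with negligible probability.

- $Y^*(s)\le s^{2/3}$ for all $s\ge y_t$. The failure probability is at most $\sum_{s\ge y_t}e^{-s^{1/3}/2}$, and $y_t\ge\log^6t$ for large $t$.
- $\sum_{j=y_t}^{y'}\mathsf R_j\ge40\log t\log\log t$. The mean of this sum is at least $\sum_{j=y_t}^{y'}100(\log t)/j\sim100\log t\log\log t$, so the Chernoff bound applies.

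Suppose that both events and $\mathcal G_t$ hold, and that $Y(\rho)>y'$. For each $j\in[y_t,y']$, the $j$-th wasted service occurs in a slot $s-1<\rho$. Then $Z_{s-1}<100\log t\le H(j)$ and $j\le Y^*(s)\le s^{2/3}$, so slot $s$ explores if $\mathsf R_j=1$. For large $t$ this contradicts $n(\rho)\le C\log t$.

Hence $\mathbb P(Y(\rho)>y')=O(t^{-5})$. Since $Y(\rho)\le t$, we get $\mathbb EY(\rho)\le y'+O(1)$. ∎

**Critical instances.** Put $w(s)=\mathbb E[(Q(s-1)+1)\mathbf 1\{\kappa(s)\ne k^*\}]$. By Lemma 7,
$$\Psi(t)\le C\sum_{s\le t}\frac{w(s)}{\sqrt{t-s+1}} .$$
Splitting the sum at $t/2$, it suffices to prove
$$\sum_{s\le t}w(s)=O(h(\sqrt t)),\qquad w(s)=O(h(\sqrt s)/s).\tag{3}$$

Wrong leaders contribute $O(s^{-4})$ to $w(s)$. The coin $\mathsf F_s$ is independent of the past, so by Lemma 10 forced explorations contribute $O(h(\sqrt s)/(s\log^2s))$. Both contributions satisfy (3).

Reserve explorations start from an empty queue, so they contribute at most their probability. The doubling property of $h$ and the Gaussian tail of $Y^*(t)/\sqrt t$ give $\mathbb Eh(Y^*(t))=O(h(\sqrt t))$. By (2), $\mathbb En(t)=O(h(\sqrt t))$, which proves the first part of (3).

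For the second part, let $T_m$ be the first time $W$ hits $m$. The hitting time theorem (van der Hofstad and Keane 2008) states that an integer walk with i.i.d. steps at most 1 satisfies
$$\mathbb P(T_m=s)=\frac ms\,\mathbb P(W(s)=m),\qquad m,s\ge1 .$$
If the policy wastes a service in slot $s$, then so does the genie, and $s=T_m$ for $m=Y^*(s)$. By Lemma 9, $N(s)\le s^{1/4}$ except with probability $O(1/s)$. In that case $m\ge2s^{1/4}$ implies $m/2\le Y(s)\le m$, by (1). The coin $\mathsf R_{Y(s)}$ has not been used before. So a reserve exploration in slot $s+1$ has probability at most
$$O(1/s)+\sum_{1\le m<2s^{1/4}}\frac ms\,\mathbb P(W(s)=m)+\sum_{m\ge1}\frac{2H(m)}{s}\,\mathbb P(W(s)=m)=O\Big(\frac{h(\sqrt s)}s\Big).$$
For the first sum we used $\mathbb P(W(s)=m)\le C/\sqrt s$. This proves (3).

**Stable instances.** We use Lemma 7(a). Slots $s\le\epsilon t/4$ have negligible price, because $Q(s-1)\le s$.

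Now let $s>\epsilon t/4$. A wrong leader has probability $O(t^{-5})$. By (1), a reserve exploration requires $N(s)\ge W(s-1)-s^{2/3}$, which has probability $O(t^{-4})$. A forced exploration contributes at most
$$\frac{\log s}{s}\,\mathbb E\big[p(Q(s-1),t-s);\,Z_{s-1}<100\log s\big].$$
On $\mathcal G_t$ and the indicated event, $Q(s-1)\le Q^*(s-1)+\sigma+C\log t$. By Lemmas 7(b) and 9, the expectation is $O((t-s)^{-4})$ once $t-s$ exceeds a suitable multiple of $\log t$. Summing over $s$ gives $O(\log^2t/t)$.

**Overloaded instances.** Here $\mathbb Eh(Y^*(t))=O(1)$. By (1) and (2), $\Psi(t)\le\mathbb EN(t)=O(\log t)$. ∎

### 7.3 Proof of Theorem 6

In the next two lemmas, $\tilde Q_1$ and $\tilde Q_2$ are independent critical genie queues, and $R=1+\tilde Q_1+\tilde Q_2$.

**Lemma 11.** *There is a function $f(q_1,q_2)=\log(1+q_1+q_2)+O(1)$ such that $f(\tilde Q_1(s),\tilde Q_2(s))$ is a submartingale, with zero drift away from $(0,0)$.*

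*Proof.* A symmetric, finite-range, irreducible, aperiodic walk on $\mathbb Z^2$ has a potential kernel $a$. Its one-step drift at $x$ is $\mathbf 1\{x=0\}$, and $a(x)=\gamma\log(1+|x|)+O(1)$ for some $\gamma>0$ (Lawler and Limic 2010, Section 4.4). Apply this to $(W_1,W_2)$.

The map that identifies $x$ with $-1-x$ sends a lazy symmetric walk to a process with the law of the critical genie queue. Let $f(q)$ be the average of $a/\gamma$ over the four preimages of $q$. Both coordinate reflections preserve the transition law. Hence $f$ has nonnegative drift, which vanishes unless $q=(0,0)$. ∎

**Lemma 12.** *Fix $\beta>0$ and $\delta\in(0,1)$. As $v\to\infty$,*
$$\mathbb P\Big(R(s)>\sqrt s\,e^{-\beta\sqrt{\log s}}\text{ whenever }\delta^2v\le\log s\le v\Big)\le\exp\Big(-\frac{1-\delta-o(1)}{\beta}\sqrt v\Big).$$

*Proof.* Cut $[\delta^2v,v]$ into intervals $[w,w+T]$ of length $T=v^{1/4}$, discarding any remainder. Except with probability $e^{-cv^2}$, we have $R(\lceil e^w\rceil)\le ve^{w/2}$ for each of them.

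Start from such a state, and stop when
$$R\le r_-:=e^{w/2-\beta\sqrt w}\qquad\text{or}\qquad R\ge r_+:=e^{(w+T)/2}/v .$$
By Lemma 11 and optional stopping, the first alternative has probability at least
$$\frac{\log r_+-\log(ve^{w/2})-C}{\log r_+-\log r_-+C}=(1-o(1))\frac{T}{2\beta\sqrt w}.$$

From any state, $R$ reaches $r_+$ within $\lceil r_+^2\rceil$ slots with probability at least $c$. So the stop occurs before time $e^{w+T}$, except with probability $e^{-cv^2}$. If it is of the first kind, the event of the lemma fails, because the boundary is increasing for large $s$.

Now multiply over the intervals using the Markov property, and note that $\sum_wT/(2\sqrt w)=(1-\delta-o(1))\sqrt v$. ∎

*Proof of Theorem 6.* Let $t$ lie in phase $i$, and write $V=\log t$. Let $\mathcal G$ be the event that the base matchings of phases $i-2$, $i-1$ and $i$ are optimal. Each is computed from at least $n_{i-3}=v_{i+1}^{5/4}$ samples per link, so $\mathbb P(\mathcal G^c)$ is negligible. On $\mathcal G$, for all $u$,
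$$N_u(t)\le\nu:=t_{i-2}+3\ell_i=e^{o(\sqrt V)} .$$
This proves consistency. Below we omit events of negligible probability and bound the total price in Lemma 7(a).

*Step 1: early slots.* Put $t_-=te^{-5\sqrt V}$. Up to time $t_-$, every queue has length at most $V\sqrt{t_-}+\nu$. By Lemma 7(b), suboptimal slots up to $t_-$ contribute at most $e^{-(5/2-o(1))\sqrt V}$.

The remaining suboptimal slots lie in at most $2UK$ bursts, from phases $j\in\{i-1,i\}$. Each burst has length $e^{o(\sqrt V)}$. Fix one, with queues $a,a'$ and release time $\tau$. Only $\tau\in[t_-/2,t)$ matters, and it suffices to bound the expected largest price in this burst by $e^{-(2-o(1))\sqrt V}$.

*Step 2: the probability of waiting.* Write $\eta(s)=r(s)/\sqrt s$, using the formula of phase $j$. We claim that
$$\eta(s)\,\mathbb P(\tau>s)\le e^{-(2-o(1))\sqrt V}\tag{4}$$
uniformly over $s\in[\max\{t_-,t_j\}/4,\ t]$ before the deadline. In this range, $\sqrt{\log s}=\sqrt V-O(1)$.

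Fix a small $\delta>0$. If $b(s)\ge2-\delta$, then $\eta(s)\le e^{-(2-\delta-o(1))\sqrt V}$.

Otherwise $\log s>v_j^{1+\delta/2}$, so $s^{\delta^2}\ge2t_j$ for large $t$. Let $\beta$ be the multiple of $\delta$ in $(b(s)+\delta,\,b(s)+2\delta]$. For large $t$, we have $b\le\beta-\delta/2$ throughout $[s^{\delta^2},s]$.

Lowering the best service probability of a queue to its arrival probability gives a critical genie queue $\tilde Q_a\ge Q_a^*$. By (1), the event $\tau>s$ implies that, for all integers $s'\in[s^{\delta^2},s]$,
$$\tilde Q_a(s')+\tilde Q_{a'}(s')>r(s')-2\nu\ge2\sqrt{s'}\,e^{-\beta\sqrt{\log s'}} .$$
Apply Lemma 12, adding an independent second queue if $a=a'$. The left side of (4) is then at most
$$\exp\Big(-\Big(\beta-2\delta+\frac{1-\delta}{\beta}-o(1)\Big)\sqrt V\Big)\le e^{-(2\sqrt{1-\delta}-2\delta-o(1))\sqrt V}.$$
Only finitely many values of $\beta$ occur, and $\delta$ is arbitrary. This proves (4).

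*Step 3: releases at the deadline or by time $t/2$.* Just before the deadline, $\eta=e^{-o(\sqrt V)}$. Prices are at most 1, so (4) handles a release at the deadline.

For any other release, the displaced queues have length at most $r(\tau)+\ell_j$ during the burst. Since $\ell_j=o(r(\tau))$, their prices are at most
$$C\min\{1,\ r(\tau)/\sqrt{t-\tau}\}.\tag{5}$$
The function $\eta$ varies by a bounded factor on each interval $(s,4s]$ in our range. So each dyadic block $\tau\in(s,2s]$ with $2s\le t/2$ contributes at most $C\eta(s)\mathbb P(\tau>s)$. There are $O(\sqrt V)$ such blocks, and (4) applies to each block that can contain $\tau$.

*Step 4: other releases after $t/2$.* Here $r(\tau)\le\bar r:=C\eta(t/4)\sqrt t$. We claim that, for $1\le w\le t/2$, such a release occurs in $[t-w,t)$ with probability at most
$$C\,\mathbb P(\tau>t/4)\,\frac{\bar r+V\sqrt w}{\sqrt t}.\tag{6}$$

Suppose first that one of the two queues, say $a$, is critical. The release gives $Q_a^*(\tau)\le\bar r$, and hence $Q_a^*(t)\le\bar r+V\sqrt w$. Lemma 7(b), conditioned on $\mathcal F_{\lfloor t/4\rfloor}$, gives (6).

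Suppose instead that both are stable. Their combined backlog is at most $V^2+2\nu$ up to time $t$, which is below the threshold. So $\tau<t$ implies $\tau=\zeta\le2t_j$. A release in $[t-w,t)$ is then possible only if $t\le4t_j$. In that case it has probability at most $4w/t$, and $\mathbb P(\tau>t/4)=1$. Again (6) holds.

Finally, $(\bar r+V\sqrt w)\min\{1,\bar r/\sqrt w\}\le2V\bar r$. Multiplying (5) by (6) and summing over dyadic $w$ gives at most $CV^2\eta(t/4)\mathbb P(\tau>t/4)$. Now (4) completes the proof. ∎

## 8 Proofs of the Lower Bounds

Let $\mathbb P'$ refer to a comparison instance in which certain links are raised to a common value in $(0,1)$ above all original service probabilities. For a single critical queue we raise one suboptimal server, which makes the instance stable. For Theorem 5 we raise the links $(1,k_2^*)$ and $(2,k_1^*)$, so that queues 1 and 2 swap best servers.

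Let $N^\circ(t)$ count the slots up to $t$ that use a raised link. Each such slot contributes a bounded factor to the likelihood ratio. So every event $\mathcal E$ determined by the decisions and observations up to $t$ satisfies
$$\mathbb P(\mathcal E,\ N^\circ(t)\le j)\le e^{Cj}\,\mathbb P'(\mathcal E,\ N^\circ(t)\le j).\tag{7}$$
Under $\mathbb P'$, every slot not counted by $N^\circ$ is suboptimal. For an $\alpha$-consistent policy, Markov's inequality therefore gives
$$\mathbb P(N^\circ(t)\le j)\le Ce^{Cj}t^{\alpha-1},\qquad j\le t/2.\tag{8}$$
For a single queue, $N^\circ\le N$.

### 8.1 Proofs of Theorem 1 and Corollary 3

**Lemma 13.** *Under the hypotheses of Theorem 1, there is $c_1>0$ such that $\mathbb P(N(t)\le c_1\log t)\le t^{-1/2}$ for all large $t$.*

*Proof.* For $\alpha<1/2$, this follows from (8). Otherwise the regret under $\mathbb P'$ is $O(t^{-\delta})$ for some $\delta\in(0,1/2)$. Let
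$$\mathcal E=\Big\{\sum_{s\le t}Q(s)\ge t^{3/2-\delta/2}\Big\}.$$

Under $\mathbb P$, divide time into blocks of length $L=\lceil t^{1-\delta/3}\rceil$. On the block that starts after slot $s_0$, we have $Q(s)\ge W(s_0)-W(s)$. The sum of these lower bounds over the block is centered and asymptotically normal, with variance of order $L^3$. It exceeds $L^{3/2}$ with probability at least $c$, independently across blocks. So $\mathbb P(\mathcal E^c)$ is negligible.

Under $\mathbb P'$, the variable $\sum_{s\le t}(Q(s)-Q^*(s))$ is nonnegative with mean $O(t^{1-\delta})$. Also $\sum_{s\le t}Q^*(s)\le t\log^2t$, except with negligible probability. Markov's inequality gives $\mathbb P'(\mathcal E)=O(t^{-1/2-\delta/2})$.

Now apply (7) with $j=c_1\log t$ and $c_1$ small. ∎

*Proof of Theorem 1.* Put $n=\lfloor c_1\log t\rfloor$. By the central limit theorem, there is $c_0>0$ with $\mathbb P(Q^*(g)\ge\sqrt g)\ge c_0$ for all large $g$.

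If $\mathbb EN(g)>c_0n/4$, then Lemma 7(a,b) gives $\sqrt g\,\Psi(g)\ge c\,\mathbb EN(g)\ge c\log t$.

Otherwise, $\mathbb P(N(g)\ge j)\le c_0/2$ for every integer $j\in(n/2,n]$. For such $j$, let
$$\theta_j=\min\{s\ge0:N(s+1)\ge j\},\qquad M(s)=p(Q(s),t-s).$$
Then $\theta_j$ is a stopping time, and $M\le1$ is a submartingale. Optional stopping gives
$$\mathbb E[M(\theta_j);\theta_j<t]+\mathbb P(N(t)<j)\ \ge\ \mathbb EM(\theta_j\wedge t)\ \ge\ \mathbb EM(\theta_j\wedge g)\ \ge\ \mathbb E[M(g);N(g)<j].$$

With probability at least $c_0/2$, both $N(g)<j$ and $Q(g)\ge\sqrt g$. By Lemma 7(b), the right side is therefore at least $c\sqrt{g/t}$. By Lemma 13, $\mathbb P(N(t)<j)\le t^{-1/2}$. For $g_0$ large enough, it follows that
$$\mathbb E[M(\theta_j);\theta_j<t]\ge c\sqrt{g/t}.$$

The slots $\theta_j+1$ are distinct and suboptimal, and their prices are at least $M(\theta_j)$. Summing over $j$ in Lemma 7(a) gives $\Psi(t)\ge c\sqrt{g/t}\,\log t$. ∎

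*Proof of Corollary 3.* Theorem 2 shows that statement 1 implies statement 2, which implies statement 3.

Assume statement 3, and take $g=\lfloor h(\sqrt t)^2\rfloor$ in Theorem 1. By Lemma 8, $g_0\le g\le t$ for large $t$. Since $\sqrt{t/g}\,\Psi(t)=O(1)$, we obtain
$$c\log t\le\sqrt g\,\Psi(g)=O\big(h(h(\sqrt t))\big),$$
which gives statement 1. If $\Psi(t)=o(h(\sqrt t)/\sqrt t)$, the same argument gives $\log x=o(h(h(x)))$.

It remains to exhibit the gauge, for which we use the classical construction by an Abel function. Let $\Lambda(x)=x$ on $[0,1]$ and $\Lambda(x)=1+\Lambda(\log x)$ for $x\ge1$. This is an increasing bijection of $[0,\infty)$. The identity $\Lambda'(x)=\Lambda'(\log x)/x$ shows that $\Lambda'$ is continuous and nonincreasing, and tends to zero.

Set $h(x)=\Lambda^{-1}(\Lambda(x)-\frac12)$ for $x\ge e$, and keep $h$ constant on $[0,e]$. For large $x$,
$$h(h(x))=\log x,\qquad \log h(x)=h(\log x),\qquad h'(x)=\frac{\Lambda'(x)}{\Lambda'(h(x))}\le1 .$$
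Also $h(x)\le x/2$ eventually, because $\Lambda(x)-\Lambda(x/2)\le\Lambda'(\log(x/2))\to0$. The middle identity now gives $h(x)\le\sqrt x$ and $h'(x)\le h(x)/x$ for large $x$. With $L=\log x$,
$$\log h(x)-\log h(x/h(x))=h(L)-h(L-h(L))\le\frac{h(L)^2}{L-h(L)}=O(1).$$
So $h$ is a gauge. ∎

### 8.2 Proof of Proposition 4

Suppose the claim fails, and let $I=(\max_{k\ge2}\mu_k,1)$. By Egorov's theorem, the regret $\Psi_m(t)$ tends to zero uniformly on some compact set $E\subset I$ of positive measure.

Draw $m$ uniformly from $I$. Let $\mathcal H_s$ be generated by the services observed up to slot $s$ and the decisions up to slot $s+1$. Let $\hat m_s$ be the empirical mean of server 1, and let $X(s)=\sum_{l\le s}S(l)$. By consistency, server 1 is used infinitely often, so $\hat m_s\to m$. The following hold almost surely.

- The posterior of $m$ is a Beta law conditioned on $I$. By its normal approximation, $\mathbb P(m\ge\hat m_s\mid\mathcal H_s)\to1/2$.
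- By Lévy's zero–one law, $\mathbb P(m\in E\mid\mathcal H_s)\to\mathbf 1\{m\in E\}$.
- The difference $X(s)-s\hat m_s$ is the sum of $S(l)-\hat m_s$ over suboptimal slots $l\le s$. By the strong law, it is bounded above in $s$.

Put $\mathcal A_s=\{m\in E,\ X(s)\le ms+\sqrt s\}$. These facts show that, for some $s_0$, the event
$$\mathcal B=\{m\in E\}\cap\{\mathbb P(\mathcal A_s\mid\mathcal H_s)\ge1/3\text{ for all }s\ge s_0\}$$
has positive probability.

Given $m$ and $\mathcal H_s$, the arrivals are still i.i.d., because the policy ignores them. Also $Q(s)\ge\sum_{l\le s}A(l)-X(s)$. So on $\mathcal A_s$, for large $s$, we have $Q(s)\ge\sqrt s$ with conditional probability at least $c$. The constants here and in Lemma 7 are uniform on the compact set $E$. For large even $t$, Lemma 7 gives
$$\mathbb E[\Psi_m(t);m\in E]\ge c\sum_{t/2\le s<t}\mathbb P(\kappa(s+1)\ne1,\ \mathcal A_s)\ge\frac c3\,\mathbb E[N(t)-N(t/2);\mathcal B].$$

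Summing over $t=2^i$ with $i\le n$ gives $\mathbb E[N(2^n);\mathcal B]=o(n)$.

On the other hand, the likelihood factor in (7) can be chosen uniformly on $E$. So (8) gives a single $c>0$ with $\mathbb P_m(N(2^n)\le cn)\to0$ for each $m\in E$. By dominated convergence, $\mathbb E[N(2^n);\mathcal B]\ge cn(\mathbb P(\mathcal B)-o(1))$. This is a contradiction. ∎

### 8.3 Proof of Theorem 5

In this proof, $t_i=\lceil e^i\rceil$ and $R=1+Q_1^*+Q_2^*$. Fix a large integer $n_0$, and define the stopping time
$$\tau=\min\{s:N^\circ(s+1)>t_{n_0}\}\ \ge\ t_{n_0}.$$
In slot $\tau+1$, one of the two queues takes the other's best server, so both are served suboptimally. By Lemma 7, the sum $\Phi=\Psi_1+\Psi_2$ satisfies
$$\Phi(t)\ge c\,\mathbb E\big[\min\{1,R(\tau)/\sqrt t\};\ \tau<t\big].\tag{9}$$
The constants in (9) and below do not depend on $n_0$.

Let $P_i=\mathbb P(\tau\ge t_i)$. By (8), $P_i$ decays exponentially in $i$, so some $n$ maximizes $P_ie^{\sqrt i}$. Since $P_{n_0}=1$,
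$$n\ge n_0,\qquad P_n\ge e^{-\sqrt n},\qquad P_i\le P_ne^{\sqrt n-\sqrt i}\ \text{ for all }i.$$
Write $\hat{\mathbb E}$ for expectation given $\tau\ge t_n$. Then
$$\hat{\mathbb E}\log\tau\le n+1+\sum_{i>n}P_i/P_n\le n+2\sqrt n+3.\tag{10}$$

By Lemma 7(b), $\mathbb P(R(t_n)\le y\mid\mathcal F_{t_{n-1}})\le Cy/\sqrt{t_n}$ for all $y>0$. Integrating this bound gives
$$\mathbb E\big[\log^+(\sqrt{t_n}/R(t_n));\ \tau\ge t_n\big]\le CP_{n-1}\le CeP_n .$$
Hence $\hat{\mathbb E}\log R(t_n)\ge n/2-C$. By Lemma 11 and optional stopping,
$$\hat{\mathbb E}\log R(\tau)\ge n/2-C.\tag{11}$$
Optional stopping is justified because $\log R(s\wedge\tau)\le\log(1+2\tau)$, which is integrable.

By (10) and (11), $\hat{\mathbb E}\log(R(\tau)/\sqrt\tau)\ge-\sqrt n-C$. Jensen's inequality now gives
$$\mathbb E\big[R(\tau)/\sqrt\tau;\ \tau\ge t_n\big]\ge cP_ne^{-\sqrt n}\ge ce^{-2\sqrt n}.\tag{12}$$

For an upper bound, note that $\max_{s\le t_i}R(s)\le i\sqrt{t_i}$ except with probability $Ct_ie^{-ci^2}$, and that $R(s)\le1+2s$ always. So (9) gives
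$$\mathbb E\big[R(\tau)/\sqrt\tau;\ t_{i-1}\le\tau<t_i\big]\le Ci\,\Phi(t_i)+Ce^{-i}.$$
Summing over $i>n$ and using (12),
$$\sum_{i>n}i\,\Phi(t_i)\ge ce^{-2\sqrt n}-Ce^{-n}.$$

If $\Phi(t)=o((\log t)^{-3/2}e^{-2\sqrt{\log t}})$, the left side is $o(\sum_{i>n}i^{-1/2}e^{-2\sqrt i})=o(e^{-2\sqrt n})$. Since $n\ge n_0$ can be made arbitrarily large, this is impossible. ∎

## References

- Bae S, Kang G, Lee D (2026). Queue length regret bounds for contextual queueing bandits. arXiv:2601.19300.
- Balliu A, Brandt S, Kuhn F, Olivetti D, Picavet T, Schmid G (2026). The distributed complexity landscape on trees depends on the knowledge about the network size. arXiv:2605.12787.
- Fan L, Glynn PW (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Freund D, Lykouris T, Weng W (2023). The transient cost of learning in queueing systems. arXiv:2308.07817.
- Harvey NJA, Liaw C, Perkins E, Randhawa S (2020). Optimal anytime regret with two experts. arXiv:2002.08994.
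- Kneser H (1950). Reelle analytische Lösungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. *J. Reine Angew. Math.* 187.
- Krishnasamy S, Sen R, Johari R, Shakkottai S (2021). Learning unknown service rates in queues: A multi-armed bandit approach. *Operations Research* 69. arXiv:1604.06377.
- Lai TL, Robbins H (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lawler GF, Limic V (2010). *Random Walk: A Modern Introduction.* Cambridge University Press.
- Lee J, Kim C (2026). A parameter-free best-of-both-worlds policy for queueing bandits. arXiv:2611.02431.
- Miltersen PB, Vinodchandran NV, Watanabe O (1999). Super-polynomial versus half-exponential circuit size in the exponential hierarchy. *COCOON.*
- Spitzer F (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87.
- Stahlbuhk T, Shrader B, Modiano E (2021). Learning algorithms for minimizing queue length regret. *IEEE Trans. Inform. Theory* 67. arXiv:2005.05206.
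- van der Hofstad R, Keane M (2008). An elementary proof of the hitting time theorem. *Amer. Math. Monthly* 115.
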